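# Sharp Convergence Rates for Closed-Loop Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) models are widely used to predict the long-run behavior of controllers. Vinogradska et al. (2017) proved geometric ergodicity of the closed loop for stationary zero-mean priors, assuming that the model error is drawn afresh in every step. We extend their theorem to errors that persist over time. This covers the exact, non-Markovian GP posterior, as well as nonstationary kernels and unbounded contractive means. The predicted state distribution still has a limit that is independent of the start, but convergence need not be exponential. For standard priors and controllers in dimension $D$, the expected distance to equilibrium is $\exp(-(c_*+o(1))(\log t)^{1+D/2})$, and we determine $c_*$ in closed form. The predicted distribution obeys the same upper bound and attains it along even times.

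**Keywords:** Stability, Ergodicity, Control, Gaussian Process, Metastability

## 1. Introduction

A GP model of a controlled system represents both an estimate of the dynamics and the uncertainty left by the data. Before using it over long horizons, one should know whether its predictions settle, and how fast. Vinogradska et al. (2017, Theorem 24) gave the basic answer: for a stationary prior with zero mean, the closed loop converges exponentially fast to a unique invariant distribution.

Their theorem concerns the Markov chain that samples each successor state from the one-step predictive distribution. We call this the *resampled model*. The GP posterior, however, describes a single unknown function, whose error recurs whenever a state is revisited. In the *exact model*, this function is drawn once and only the noise is new in each step. The state is then no longer a Markov chain.

We prove an ergodic theorem for a class of systems that contains both models (Theorem 8), and show that its rate is optimal (Theorem 13). Consider, for example, the exact model with zero prior mean, squared exponential or Matérn kernels $k_1,\dots,k_D$, and linear feedback with gain $L$. In coordinates with unit noise, the expected total variation distance to equilibrium, maximized over the starting state, is

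$$
\exp\left(-\Big(\frac{c_D}{\kappa_*}+o(1)\Big)(\log t)^{1+D/2}\right),\qquad
c_D=\frac{2(2\pi)^{D/2}}{\Gamma(2+D/2)},\quad
\kappa_*=\max_j\int_{\mathbb R^D}k_j(v,Lv)\,dv. \tag{1}
$$

For saturated linear and Gaussian radial basis function controllers, the formula holds with $L=0$.

After reviewing earlier work and stating the problem, we collect background in Section 2. Section 3 proves convergence and Section 4 proves matching lower bounds. Section 5 evaluates the rate for common controllers, and Section 6 concludes.

### 1.1 Related Work

For the resampled model, Beckers and Hirche (2016) proved mean square boundedness and positive recurrence with squared exponential kernels. Vinogradska et al. (2017) obtained geometric ergodicity from a drift criterion of Hansen (2003), which also accommodates contractive unbounded means. They list nonstationary kernels and unbounded prior means as directions for further work. These analyses rely on the Markov property.

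The exact model is standard in Bayesian system identification (Frigola et al., 2013). Hewing et al. (2020) and Ridderbusch et al. (2022) showed that ignoring its temporal correlations distorts predictions. Beckers and Hirche (2020) studied boundedness of non-Markovian GP models and their finite-memory approximations. Closest to our setting, Flynn et al. (2026) proved that with high probability the states remain in a ball whose radius grows logarithmically with the horizon. Our Lemma 3 is a variant of their argument. These results do not address convergence of the state distribution, and we know of no earlier rate for the exact model.

Slow averaged relaxation caused by rare regions is familiar from disordered magnets, where the decay has the form $\exp(-c(\log t)^{d/(d-1)})$ (Dhar et al., 1988; Cesi et al., 1997). We borrow the idea of bounding the rate by the probability of a metastable region. We also use one-shot coupling (Roberts and Rosenthal, 2002) and a determinant cancellation in the spirit of Karlin and McGregor (1959).

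### 1.2 Problem Statement

We study closed-loop systems on $\mathbb R^D$ of the form

$$
x^{(t+1)}=G(x^{(t)})+S(x^{(t)})^{1/2}\xi^{(t)},\qquad G=m+g. \tag{2}
$$

The mean $m$ and noise covariance $S$ are deterministic and measurable. The persistent error $g$ is a continuous centered Gaussian field with values in $\mathbb R^D$, possibly zero. The vectors $\xi^{(t)}\sim\mathcal N(0,I)$, the field $g$ and the initial state are independent. We assume:

- **(A1)** $|m(x)|_*\le\alpha|x|_*+C$ for some norm $|\cdot|_*$ and some $\alpha\in(0,1)$.
- **(A2)** $I\preceq S(x)\preceq s^2I$ for some $s\ge1$.
- **(A3)** $\mathbb E|g(x)|^2\le C$ and $\mathbb E|g(x)-g(y)|^2\le C|x-y|^\zeta$ for some $\zeta>0$.

Here $|\cdot|$ is the Euclidean norm, and we scale $|\cdot|_*$ so that $|\cdot|\le|\cdot|_*$. Any bounded, uniformly positive definite $S$ satisfies (A2) after rescaling the state. Our goal is to determine the behavior of (2) as $t\to\infty$.

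## 2. Preliminaries

We first place both GP models in the form (2) and then recall some standard estimates. We write $B_\rho(a)$ for the closed Euclidean ball, $B_\rho=B_\rho(0)$, $\varphi$ for the density of $\mathcal N(0,I)$, and $\Phi$ for the standard normal distribution function.

Asymptotic estimates hold for all sufficiently large $t$. Constants $c,C>0$ may change between lines and may depend on the model and on fixed auxiliary parameters. Constants, thresholds and $o(1)$ terms do not depend on the starting state, nor on the realization of $g$ unless they carry the subscript $g$.

### 2.1 Gaussian Process Regression

Let $Z=(z^1,\dots,z^N)$ be training inputs, where $z=(x,u)\in\mathbb R^{D+F}$. The components $f_j$ of the transition function have independent GP priors with kernels $k_j$. They are observed with Gaussian noise of variance $\sigma_j^2>0$. The posterior covariance is

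$$
k_j^+(z,z')=k_j(z,z')-k_j(z,Z)\big(k_j(Z,Z)+\sigma_j^2I\big)^{-1}k_j(Z,z'). \tag{3}
$$

Conditioning does not increase the variance of any linear functional. For bounded kernels, it changes the mean by a bounded function. Given a policy $\boldsymbol\pi$, let $m(x)$ be the posterior mean at $(x,\boldsymbol\pi(x))$.

In the **exact model**, $x^{(t+1)}$ is $f(x^{(t)},\boldsymbol\pi(x^{(t)}))$ plus noise with variances $\sigma_j^2$, for one posterior sample $f$. After dividing the $j$th coordinate by $\sigma_j$, this is (2) with $S=I$ and $g(x)=f(x,\boldsymbol\pi(x))-m(x)$. Assumption (A3) holds for bounded Hölder continuous kernels and Lipschitz policies.

In the **resampled model**, $g=0$ and $S(x)$ is diagonal with entries $k_j^+(z,z)$ at $z=(x,\boldsymbol\pi(x))$. Suppose that $k_j$ is stationary with variance $\sigma_f^2>0$, and put $k_z=k_j(z,\cdot)$. The Woodbury identity in the reproducing kernel Hilbert space gives

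$$
\sigma_f^2\ge k_j^+(z,z)=\Big\langle k_z,\Big(I+\sigma_j^{-2}\sum_i k_{z^i}\otimes k_{z^i}\Big)^{-1}k_z\Big\rangle\ge\frac{\sigma_f^2}{1+N\sigma_f^2/\sigma_j^2}.
$$

Up to scaling, the setting of Vinogradska et al. (2017, Theorem 24) is therefore a case of (2) with $g=0$ and bounded $m$.

### 2.2 Gaussian Estimates and Overlaps

The Borell–TIS inequality states that the supremum of an almost surely bounded centered Gaussian process with variances at most $v$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2v)}$. By (A3) and Dudley's entropy bound, the expected supremum of $|g|$ on a unit cube is uniformly bounded (Adler and Taylor, 2007, Theorems 2.1.1 and 1.3.3). A union bound gives, for all $a$,

$$
\mathbb P\Big(\sup_{B_\rho(a)}|g|>y\Big)\le C(1+\rho)^De^{-cy^2}. \tag{4}
$$

Let $U$ be a bounded measurable set with $\operatorname{Var}\int_U h^\top g\le v\int_U|h|^2$ for all $h\in L^2(U;\mathbb R^D)$. The same inequality gives

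$$
\mathbb P\big(\|g\|_{L^2(U)}>C\operatorname{vol}(U)^{1/2}+y\big)\le e^{-y^2/(2v)}. \tag{5}
$$

By Cauchy–Schwarz, one can always take $v=C\operatorname{vol}(U)$.

Next, let $X$ be a centered random variable, jointly Gaussian with $g$, and put $h(x)=\mathbb E[Xg(x)]$. Reweighting by $e^{-X-\operatorname{Var}(X)/2}$ shifts $g$ by $-h$, by the Cameron–Martin formula. Symmetry and $\cosh X\ge1$ yield

$$
\mathbb P\Big(\sup_{B_\rho}|g-h|\le y\Big)\ge e^{-\operatorname{Var}(X)/2}\,\mathbb P\Big(\sup_{B_\rho}|g|\le y\Big). \tag{6}
$$

For probability measures, let $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and call $\operatorname{ov}(\mu,\nu)=1-\|\mu-\nu\|$ their *overlap*. It is the probability of agreement in a maximal coupling. It is jointly concave and cannot decrease under a common Markov kernel. We have

$$
\operatorname{ov}\big(\mathcal N(a,I),\mathcal N(b,I)\big)=2\Phi\Big(-\frac{|a-b|}2\Big),\qquad 2\Phi(-y)\ge\frac{c\,e^{-y^2/2}}{1+y}\quad(y\ge0). \tag{7}
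$$

For a Markov kernel $Q$, the *$n$-step overlap* of $x$ and $y$ is $\operatorname{ov}(Q^n(x,\cdot),Q^n(y,\cdot))$. If it is at least $\eta$ for all pairs, repeated coupling gives

$$
\|\mu Q^t-\nu Q^t\|\le(1-\eta)^{\lfloor t/n\rfloor}. \tag{8}
$$

Finally, let $\mu,\mu'$ be mixtures of laws $\mathcal N(a,I)$, with densities $p,p'$. For fixed $\delta\in(0,1)$,

$$
\sup|p-p'|\le C\|\mu-\mu'\|^{1-\delta}. \tag{9}
$$

Indeed, the Fourier transform of $p-p'$ has modulus at most $2\min(\|\mu-\mu'\|,e^{-|\omega|^2/2})\le2\|\mu-\mu'\|^{1-\delta}e^{-\delta|\omega|^2/2}$, and (9) follows by inversion.

## 3. Stability of GP Dynamics with Persistent Errors

We now prove convergence for all systems satisfying (A1)–(A3). We define the relevant distances, outline the argument, and derive the theorem from four lemmas.

### 3.1 Stability Notion

Given $g$, system (2) is a Markov chain with kernel $P_G$. As in Vinogradska et al. (2017), we use $V(x)=1+|x|^2$. We call $P_G$ *geometrically ergodic* if it has a unique invariant distribution $\mu_G$ and, for some $\rho_g<1$,

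$$
\sup_{|h|\le V}|P_G^th(x)-\mu_G(h)|\le C_gV(x)\rho_g^t\qquad\text{for all }x,t.
$$

The constants depend on the unknown function $g$. A guarantee for predictions must average over it.

**Definition 1** *Suppose that $P_G$ is almost surely geometrically ergodic. Let $\bar\mu=\mathbb E\mu_G$ and $\mathcal X_t=\{x:|m(x)|\le\log t\}$, and define*

$$
d_{\rm pred}(t)=\sup_{x\in\mathcal X_t}\|\mathbb EP_G^t(x,\cdot)-\bar\mu\|,\qquad
d_{\rm avg}(t)=\sup_{x\in\mathcal X_t}\mathbb E\|P_G^t(x,\cdot)-\mu_G\|.
$$

The measure $\mathbb EP_G^t(x,\cdot)$ is the predicted law of $x^{(t)}$, and $d_{\rm pred}\le d_{\rm avg}$. The sets $\mathcal X_t$ increase to $\mathbb R^D$. If $m$ is bounded, they equal $\mathbb R^D$ for large $t$.

The rate depends on how strongly the model errors at different states are correlated.

**Definition 2** *A number $\kappa>0$ is a* correlation bound *for $g$ if there is a measurable set $E$ with $\sup_a\operatorname{vol}(E\cap B_\rho(a))=o(\rho^D)$ as $\rho\to\infty$, such that*

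$$
\operatorname{Var}\int h^\top g\le\kappa\int|h|^2
$$

*for all compactly supported, square integrable $h$ that vanish on $E$.*

When no correlation bound is assumed, we put $E=\emptyset$.

### 3.2 Proof Sketch

Noise of size $r$ occurs about once in $e^{r^2/2}$ steps, so the relevant radius at time $t$ is about $\sqrt{2\log t}$. We give two trajectories the same noise $u$ and couple them maximally in the following step. This succeeds with probability roughly $e^{-r^2/2}$ or more, unless $G$ keeps them $2\sqrt{r^2-|u|^2}$ apart for nearly all $u\in B_r$. In that case $g$ has a large $L^2$ norm, which is unlikely by (5).

Throughout, let

$$
\ell=\log t,\qquad R=\ell^{D+1},\qquad r=\gamma\sqrt\ell,
$$

where $\gamma>0$ is a fixed parameter. A quantity is *negligible* if it is $O(\exp(-K\ell^{1+D/2}))$ for every $K$. We also set

$$
A_D=\int_{B_1}(1-|u|^2)\,du=\frac{\pi^{D/2}}{\Gamma(2+D/2)},\qquad\text{so that }c_D=2^{1+D/2}A_D.
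$$

Let $\hat G=G\min(1,R/|G|_*)$, and let $Q$ be the kernel of (2) with $\hat G$ in place of $G$. Then $|\hat G|\le\min(R,|G|)$, and (A2) implies

$$
Q(x,dy)\ge s^{-D}\varphi(y-\hat G(x))\,dy. \tag{10}
$$

### 3.3 Convergence to the Limiting Distribution

We first show that the truncation has little effect.

**Lemma 3** *The quantity $\sup_{x\in\mathcal X_t}\max_{n\le2t}\mathbb E\|P_G^n(x,\cdot)-Q^n(x,\cdot)\|$ is negligible.*

**Proof** Choose $\delta>0$ with $\alpha(1+\delta)+\delta<1$, and drive both chains by the same noise. Suppose that $|g|_*\le\delta R$ on $B_{2R}\cup\{x\}$ and that $\sup_y|S(y)^{1/2}\xi^{(n)}|_*\le\delta R$ for all $n<2t$. By (4) and (A2), this fails with probability at most $C(R^D+t)e^{-cR^2}$, which is negligible.

On this event, $|G(x)|_*\le C\ell+\delta R\le R$. If $|G(x^{(n)})|_*\le R$, then $|x^{(n+1)}|_*\le(1+\delta)R$, and hence

$$
|G(x^{(n+1)})|_*\le\alpha(1+\delta)R+C+\delta R\le R.
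$$

By induction, the chains agree up to time $2t$. ■

We measure the size of $g$ by

$$
J_r=\sup_{a_1,a_2,a_3\in B_R}\int_{(B_r(a_1)\cup B_r(a_2)\cup B_r(a_3))\setminus E}|g|^2.
$$

The third ball is needed only in Section 4.

**Lemma 4** *For fixed $Y>0$, we have $\mathbb P(J_r>Yr^{D+2})\le e^{-cr^2}$. If $\kappa$ is a correlation bound with exceptional set $E$, then*

$$
\mathbb P(J_r>Yr^{D+2})\le\exp\Big(-\Big(\frac{Y}{2\kappa}-o(1)\Big)r^{D+2}\Big).
$$

**Proof** Each $B_r(a_i)$ lies in a ball of radius $2r$ centered in $\mathbb Z^D\cap B_{2R}$. There are at most $CR^{3D}=e^{o(r^2)}$ triples of such balls. For each triple, apply (5) to its union with $E$ removed. This set has volume $O(r^D)$, so we can take $y=(\sqrt Y-o(1))r^{1+D/2}$. Use $v=Cr^D$ for the first claim and $v=\kappa$ for the second, and sum over the triples. ■

When $J_r$ is moderate, the chain has a good chance of reaching the scale $r$ quickly.

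**Lemma 5** *Fix $Y,\delta>0$. There are a constant $M$, independent of $\gamma$, and a deterministic $n=O(\log\ell)$ such that $J_r\le Yr^{D+2}$ implies*

$$
Q^n\big(x,\{y:|\hat G(y)|\le Mr\}\big)\ge e^{-\delta r^2}\qquad\text{for all }x.
$$

**Proof** Choose $\bar\rho\ge1$ such that $E$ occupies at most a quarter of any ball of radius at least $\bar\rho$. Let $a=\hat G(x)$ and $\bar\rho\le\rho\le r$. By Markov's inequality, $|g|^2\le4Yr^{D+2}/\operatorname{vol}(B_\rho)$ on at least half of $B_\rho(a)$. By (10), the next state $y$ falls in this half with probability at least $ce^{-\rho^2/2}$. In that case (A1) gives

$$
|\hat G(y)|_*\le\alpha|a|_*+Cr(r/\rho)^{D/2}, \tag{11}
$$

with $C$ independent of $\gamma$.

Choose $q,\beta\in(0,1)$ with $\alpha q^{-D/2}<1$ and $\beta^2\le\delta(1-q^2)$. Let $n$ be the least integer with $\alpha^nR\le1$, and put $\rho_j=\max(\bar\rho,\beta q^jr)$. Apply (11) successively with radii $\rho_{n-1},\dots,\rho_0$. If all steps succeed, then

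$$
|\hat G(x^{(n)})|_*\le1+C\beta^{-D/2}r\sum_{j\ge0}(\alpha q^{-D/2})^j\le Mr.
$$

This has probability at least $c^n\exp(-n\bar\rho^2/2-\delta r^2/2)$. The claim follows since $n=o(r^2)$. ■

The next definition describes when the coupling of Section 3.2 fails.

**Definition 6** *Points $a,b\in B_R$ are* separated *if $|a-b|>2r$ and the set*

$$
U(a,b)=\big\{u\in B_r:|\hat G(a+u)-\hat G(b+u)|^2\le4(r^2-|u|^2)\big\}
$$

*has volume less than one.*

**Lemma 7**

1. *If $\hat G(x)$ and $\hat G(y)$ are not separated, then $x$ and $y$ have two-step overlap at least $\eta_r:=cr^{-1}e^{-r^2/2}$.*
2. *Let $n\in\{2,3\}$. If $a_1,\dots,a_n$ are pairwise separated and $m=o(r)$ uniformly on the balls $B_r(a_i)$, then $J_r\ge(2(n-1)A_D-o(1))r^{D+2}$.*

**Proof** For part 1, put $a=\hat G(x)$ and $b=\hat G(y)$. If $|a-b|\le2r$, then (7) and (10) give the bound after one step. Otherwise $\operatorname{vol}U(a,b)\ge1$. Applying (10) twice and using concavity, the two-step overlap is at least

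$$
s^{-2D}\int\varphi(u)\,2\Phi\big(-\tfrac12|\hat G(a+u)-\hat G(b+u)|\big)\,du.
$$

On $U(a,b)$, the integrand is at least $cr^{-1}e^{-|u|^2/2}e^{-(r^2-|u|^2)/2}=cr^{-1}e^{-r^2/2}$.

For part 2, remove from $B_r$ the sets $U(a_i,a_j)$, $i<j$, and all $u$ with $a_i+u\in E$ for some $i$. The removed volume is $o(r^D)$. For each remaining $u$, the vectors $v_i=\hat G(a_i+u)$ satisfy

$$
\sum_i|v_i|^2\ge\frac1n\sum_{i<j}|v_i-v_j|^2\ge2(n-1)(r^2-|u|^2).
$$

The balls $B_r(a_i)$ are disjoint, so integration gives

$$
\int_{\bigcup_iB_r(a_i)\setminus E}|\hat G|^2\ge(2(n-1)A_D-o(1))r^{D+2}.
$$

Finally, $|\hat G|\le|g|+|m|$, and the $L^2$ norm of $m$ on these balls is $o(r^{1+D/2})$. ■

These lemmas yield our extension of the ergodic theorem.

**Theorem 8** *Assume (A1)–(A3).*

1. *Almost surely, $P_G$ is geometrically ergodic. For every initial distribution, the law of $x^{(t)}$ converges to $\bar\mu$ in total variation.*
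2. *We have $d_{\rm pred}(t)\le d_{\rm avg}(t)\le t^{-c}$.*
3. *If $g$ has a correlation bound $\kappa$, then $d_{\rm avg}(t)\le\exp(-c(\log t)^{1+D/2})$.*
4. *If in addition $m(x)=o(|x|)$ as $|x|\to\infty$, then*

$$
d_{\rm avg}(t)\le\exp\Big(-\Big(\frac{c_D}{\kappa}-o(1)\Big)(\log t)^{1+D/2}\Big).
$$

**Proof** By (4) and the Borel–Cantelli lemma, $g(x)=o(|x|)$ almost surely. The function $V_*(x)=1+|x|_*^2$, which is comparable to $V$, then satisfies $P_GV_*\le\alpha V_*+C_g$. The transition density has a positive lower bound on each $B_\rho\times B_\rho$. Thus the chain is irreducible and aperiodic, and balls are small sets. Together with the drift inequality, these properties imply geometric ergodicity (Meyn and Tweedie, 2009, Theorem 16.0.1). The limit $\mu_G=\lim_tP_G^t(0,\cdot)$ is measurable in $g$, and dominated convergence completes part 1.

For the rates, let $\Omega_t=\{J_r\le Yr^{D+2}\}$, and take $n,M$ from Lemma 5. Suppose that, on $\Omega_t$, any two states in $\{|\hat G|\le Mr\}$ have two-step overlap at least $\eta$, where

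$$
e^{-\delta r^2}\eta\ge t^{-1+c}. \tag{12}
$$

By Lemma 5 and concavity, all pairs of states then have $(n+2)$-step overlap at least $t^{-1+c}$. By (8), $\|Q^t(x,\cdot)-Q^{2t}(x,\cdot)\|$ is negligible on $\Omega_t$. Lemma 3 gives

$$
\sup_{x\in\mathcal X_t}\mathbb E\|P_G^t(x,\cdot)-P_G^{2t}(x,\cdot)\|\le\mathbb P(\Omega_t^c)+\text{negligible}.
$$

Sum this over the times $2^it$, $i\ge0$, using part 1 and $\mathcal X_t\subseteq\mathcal X_{2^it}$. Any bound on $\mathbb P(\Omega_t^c)$ of the form $e^{-K\ell}$ or $e^{-K\ell^{1+D/2}}$ decreases at least geometrically along these times. It therefore bounds $d_{\rm avg}(t)$ up to a constant factor. It remains to arrange (12).

For parts 2 and 3, take $Y=\delta=1$. By (7) and (10), we may use $\eta=2s^{-D}\Phi(-Mr)$. Then (12) holds if $\gamma^2(1+M^2/2)<1$, and Lemma 4 gives both claims.

For part 4, take $Y<2A_D$, $\gamma<\sqrt2$, and $\delta>0$ with $\gamma^2(\frac12+\delta)<1$. We have $m=o(r)$ uniformly on $B_{(M+1)r}$. By Lemma 7, no two points of $B_{Mr}$ are separated on $\Omega_t$, so (12) holds with $\eta=\eta_r$. Lemma 4 yields

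$$
\limsup_{t\to\infty}\frac{\log d_{\rm avg}(t)}{\ell^{1+D/2}}\le-\frac{Y\gamma^{D+2}}{2\kappa}.
$$

Let $Y\uparrow2A_D$ and $\gamma\uparrow\sqrt2$. ■

With $g=0$, part 1 recovers Theorem 24 of Vinogradska et al. (2017), and its proof is the same kind of drift argument. The main new content lies in the averaged rates, which we show next to be optimal.

## 4. Sharp Rates for Exact GP Dynamics

We now consider the exact model, in coordinates with $S=I$. We construct a rare event on which the closed loop has two long-lived wells. We then show that its effect on the predicted distribution survives averaging over $g$.

### 4.1 Kernels and Policies

We assume:

- **(B1)** The kernels are stationary and nonzero. They satisfy $k_j(0)-k_j(z)\le C|z|^\zeta$ and $0\le k_j(z)\le C(1+|z|)^{-p}$ for some $p>D+F$.
- **(B2)** The policy is Lipschitz. The prior mean at $(x,\boldsymbol\pi(x))$, denoted $m_0(x)$, is Lipschitz and satisfies (A1).

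Squared exponential and Matérn kernels satisfy (B1). The two assumptions imply (A1)–(A3). To identify the constant in the rate, we also need the behavior of the policy at large states.

**Definition 9** *A policy has* asymptotic gain $L\in\mathbb R^{F\times D}$ *if there is a nonempty finite union $H$ of hyperplanes through the origin such that, for every $v$,*

$$
\boldsymbol\pi(x+v)-\boldsymbol\pi(x)\to Lv\qquad\text{as }\operatorname{dist}(x,H)\to\infty.
$$

Put $\varrho_j(x)=\int k_j(v,\boldsymbol\pi(x+v)-\boldsymbol\pi(x))\,dv$. These functions are bounded by (B1). Independence of the outputs, (3) and $2h_j(x)h_j(y)\le h_j(x)^2+h_j(y)^2$ give

$$
\operatorname{Var}\int h^\top g\le\sum_j\int h_j^2\varrho_j. \tag{13}
$$

Hence a correlation bound always exists.

If the policy has asymptotic gain $L$, dominated convergence gives $\varrho_j(x)\to\int k_j(v,Lv)\,dv$ as $\operatorname{dist}(x,H)\to\infty$. A neighborhood of $H$ of fixed width meets any ball of radius $\rho$ in volume $O(\rho^{D-1})$. Taking a wide enough neighborhood as $E$ shows that every $\kappa>\kappa_*$ is a correlation bound, with $\kappa_*$ as in (1). We label the coordinates so that $j=1$ attains the maximum in (1).

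### 4.2 Construction of Double Wells

The equality case of Lemma 7 suggests the continuous profile

$$
\psi(y)=\operatorname{sgn}(y_1)\sqrt{(2|y_1|-|y|^2)_+}.
$$

With $\mathbf e_1$ the first unit vector, it equals $\pm\sqrt{1-|y\mp\mathbf e_1|^2}$ on $B_1(\pm\mathbf e_1)$ and vanishes elsewhere. In particular, $\psi(0)=0$ and $\int\psi^2=2A_D$. Define the event

$$
W_{r,\varepsilon}=\Big\{\sup_{x\in B_{2r}}|G(x)-r\psi(x/r)\mathbf e_1|\le\varepsilon r\Big\}.
$$

**Lemma 10** *For fixed $\varepsilon>0$, we have $\mathbb P(W_{r,\varepsilon})\ge e^{-Cr^{D+2}}$. If $m_0$ is bounded and the policy has asymptotic gain $L$, then*

$$
\mathbb P(W_{r,\varepsilon})\ge\exp\big(-(A_D/\kappa_*+o(1))r^{D+2}\big).
$$

**Proof** We construct a Gaussian variable $X$ such that $m(x)+\mathbb E[Xg(x)]$ is within $\varepsilon r/2$ of $r\psi(x/r)\mathbf e_1$ on $B_{2r}$. Then (4) and (6) give $\mathbb P(W_{r,\varepsilon})\ge\frac12e^{-\operatorname{Var}(X)/2}$.

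Fix an output $j$ and write $k=k_j$. For a finite signed measure $\nu$ with compact support in $\mathbb R^{D+F}$, define the seminorm $\|\nu\|_k^2=\int(k*\nu)\,d\nu$. Let $X_\nu$ be the integral of the centered posterior of $f_j$ against $\nu$. By (3),

$$
\operatorname{Var}X_\nu\le\|\nu\|_k^2,\qquad
\mathbb E[X_\nu g_j(x)]=(k*\nu)(x,\boldsymbol\pi(x))+O\big(\max_i|(k*\nu)(z^i)|\big). \tag{14}
$$

Let $\chi=\chi_r$ be a uniformly bounded, uniformly equicontinuous family of functions supported in $B_3$, with $\chi_r(0)\to0$. We approximate $r\chi(x/r)$ in two ways.

*Tube measure.* Put $\kappa_0=\int_{\mathbb R^{D+F}}k$, and let $\nu$ have density $\kappa_0^{-1}r\chi(y/r)\mathbf 1\{|u-\boldsymbol\pi(y)|\le T\}$ at $(y,u)$. By equicontinuity and (B1), uniformly in $x$,

$$
(k*\nu)(x,\boldsymbol\pi(x))=\frac{r\chi(x/r)}{\kappa_0}\iint_{|w-\boldsymbol\pi(x+v)+\boldsymbol\pi(x)|\le T}k(v,w)\,dw\,dv+o(r).
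$$

The integration region contains the ball of radius $T/(1+\operatorname{Lip}\boldsymbol\pi)$ about the origin. We can therefore fix $T$ so that this expression is within $\varepsilon r/(4D)+o(r)$ of $r\chi(x/r)$. This choice depends on $\chi$ only through its uniform bound. Young's inequality gives $\|\nu\|_k^2\le C_Tr^{D+2}\int\chi^2$, with $C_T$ independent of $\chi$.

*Graph measure.* Suppose that the policy has asymptotic gain $L$, that $j=1$, and that $\chi$ is a fixed function vanishing near $H$. Let $\nu$ be the image of $\kappa_*^{-1}r\chi(y/r)\,dy$ under $y\mapsto(y,\boldsymbol\pi(y))$. Whenever $\chi(x/r)\ne0$, we have $\operatorname{dist}(x,H)\ge cr$. Thus, uniformly in $x$,

$$
(k*\nu)(x,\boldsymbol\pi(x))=r\chi(x/r)\varrho_1(x)/\kappa_*+o(r)=r\chi(x/r)+o(r).
$$

Integrating against $\nu$ gives $\|\nu\|_k^2=(\int\chi^2+o(1))r^{D+2}/\kappa_*$.

For both measures, the last term in (14) is $o(r)$. Indeed, at a training input $z^i=(x^i,u^i)$,

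$$
|(k*\nu)(z^i)|\le Cr\int|\chi(y/r)|(1+|y-x^i|)^{-p}\,dy=o(r)
$$

by dominated convergence.

For the first claim, multiply each component of $\psi(y)\mathbf e_1-m_0(ry)/r$ by a continuous cutoff that equals one on $B_2$ and vanishes outside $B_3$. By (B2), these functions are admissible choices of $\chi$. Use a tube measure for each output and let $X$ be the sum of the resulting variables. Since $m-m_0$ is bounded, $X$ has the required property, and $\operatorname{Var}X\le Cr^{D+2}$.

For the second claim, $m$ is bounded, so we need only shift the first output. Fix $T$ for functions bounded by one. Since $H$ is closed and has volume zero, a continuous cutoff splits $\psi=\chi_1+\chi_2$ so that $|\chi_i|\le|\psi|$, $\chi_1$ vanishes near $H$, and $C_T\int\chi_2^2$ is as small as we wish. Add the graph measure for $\chi_1$ to the tube measure for $\chi_2$. For any prescribed $\delta>0$, the triangle inequality for $\|\cdot\|_k$ then gives $\operatorname{Var}X\le(2A_D/\kappa_*+\delta)r^{D+2}$. ■

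Let $p_t(x,y)$ be the density of $Q^t(x,\cdot)$, which is a mixture of the functions $\varphi(y-a)$ with $a\in B_R$. Put

$$
\Theta_t=\int p_t(x,x)\,dx.
$$

We show that each well holds a trajectory up to time $t$ and contributes almost one to $\Theta_t$.

**Lemma 11** *Fix $q\in[0.99,1)$, and put $\beta=(q-q^2)/2$, $\varepsilon=\beta\sqrt{1-q}/2$ and $r=q^{-3}\sqrt{2\ell}$. On $W_{r,\varepsilon}$,*

$$
\|P_G^t(r\mathbf e_1,\cdot)-P_G^t(-r\mathbf e_1,\cdot)\|\ge\tfrac12,\qquad\Theta_t\ge\tfrac32.
$$

**Proof** On this event $\hat G=G$ on $B_{2r}$, so the chains $P_G$ and $Q$ agree until they leave this ball. Start in $A=B_{\beta r}(r\mathbf e_1)$ and define

$$
w_n=\min\big(q,|x^{(n)}/r-\mathbf e_1|\big),\qquad\tau=\inf\{n:w_n=q\}.
$$

For $n<\tau$, put $u_n=x^{(n+1)}/r-\psi(x^{(n)}/r)\mathbf e_1$, so that $|u_n|\le\varepsilon+|\xi^{(n)}|/r$. We claim that

$$
w_{n+1}^2\le qw_n^2+|u_n|^2. \tag{15}
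$$

Let $b=1-\sqrt{1-w_n^2}$. Then $w_{n+1}\le b+|u_n|$, $2b-b^2=w_n^2$ and $b\le w_n^2$. If $w_{n+1}<b$, then $w_{n+1}^2\le w_n^4\le qw_n^2$. Otherwise $(w_{n+1}-b)^2\le|u_n|^2$, and

$$
w_{n+1}^2\le|u_n|^2+2qb-b^2\le|u_n|^2+q(2b-b^2).
$$

This proves (15).

Set $\Xi_n^2=\sum_{i<n}q^{n-1-i}|\xi^{(i)}|^2$. Iterating (15) and using Minkowski's inequality gives

$$
w_n\le w_0+\beta/2+\Xi_n/r\qquad(n\le\tau). \tag{16}
$$

Moreover, $\mathbb Ee^{q\Xi_n^2/2}\le\prod_{i\ge1}(1-q^i)^{-D/2}<\infty$. If $\tau=n$, then (16) forces $\Xi_n\ge(q-2\beta)r=q^2r$. Hence

$$
\mathbb P(\tau\le t\mid g)\le Cte^{-q^5r^2/2}=Ct^{1-1/q}. \tag{17}
$$

The same estimates hold around $-r\mathbf e_1$. The wells $B_{qr}(\pm r\mathbf e_1)$ are disjoint, so the first claim follows.

For two states in the same well, the values of $G$ differ by at most $(1+2\varepsilon)r\le3r/2$. Their one-step overlap is thus at least $2\Phi(-3r/4)\ge t^{-2/3}$. Couple two copies maximally in every step and use (17). For $x\in A$, this gives

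$$
\|Q^t(x,\cdot)-Q^t(r\mathbf e_1,\cdot)\|\le Ct^{1-1/q}+(1-t^{-2/3})^t\le t^{-c}.
$$

Also, (16) with $w_0=0$ and (17) give $Q^t(r\mathbf e_1,A)=1-o(1)$. By (9),

$$
\int_Ap_t(x,x)\,dx\ge Q^t(r\mathbf e_1,A)-Cr^Dt^{-c/2}=1-o(1).
$$

The disjoint ball $-A$ satisfies the same bound, so $\Theta_t\ge2-o(1)$. ■

### 4.3 Asymptotic Behavior of the Predicted Distribution

Lemmas 10 and 11 already bound $d_{\rm avg}$ from below. For $d_{\rm pred}$, we must exclude cancellation by other realizations of $g$. The next lemma shows that, at even times, a realization needs three separated points to push $\Theta_t$ appreciably below one. By Lemma 7, this is much less likely than a double well.

**Lemma 12** *Let $r=\gamma\sqrt\ell$ with $\gamma<\sqrt2$, and let $t$ be even. If $B_R$ contains no three pairwise separated points, then $\Theta_t\ge1-\exp(-t^c)$.*

**Proof** On the complex space $L^2(e^{-|x|}dx)$, the operator $Q$ is Hilbert–Schmidt, with

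$$
\|Q\|_{\rm HS}^2=\iint\varphi(y-\hat G(x))^2e^{|y|-|x|}\,dy\,dx\le Ce^R.
$$

The product $Q^{t-1}Q$ of Hilbert–Schmidt operators has trace $\iint p_{t-1}(x,y)p_1(y,x)\,dy\,dx=\Theta_t$. Let $\lambda_i$ be the nonzero eigenvalues of $Q$, counted with algebraic multiplicity. Lidskii's theorem and Weyl's inequality (Simon, 2005, Chapters 3 and 1) give

$$
\Theta_t=\sum_i\lambda_i^t,\qquad\sum_i|\lambda_i|^2\le\|Q\|_{\rm HS}^2. \tag{18}
$$

The constant function has eigenvalue one, and every real eigenvalue contributes a nonnegative term. It remains to bound the nonreal eigenvalues.

By Lemma 7, any three states contain a pair with two-step overlap at least $\eta_r$. Run three copies of the chain $Q^2$. In each step, couple the first such pair maximally and move the remaining copy independently. Once two copies meet, move them together. After $n=\lceil1/\eta_r\rceil$ steps, some pair has met with probability at least $1-e^{-1}>3/5$. Thus any three states contain a pair with $2n$-step overlap at least $1/5$.

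Let $Qh=\lambda h$ with $h\ne0$ and $\lambda\notin\mathbb R$. The representative $h=\lambda^{-1}Qh$ is bounded by Cauchy–Schwarz and satisfies the eigenvalue equation everywhere. The functions $1,h,\bar h$ have distinct eigenvalues, so they are linearly independent. Hence

$$
\Delta(x_1,x_2,x_3)=\det\big[\,1\;\;h(x_i)\;\;\bar h(x_i)\,\big]_{i=1}^3
$$

is bounded and not identically zero. By multilinearity,

$$
|\lambda|^{4n}\Delta(x_1,x_2,x_3)=\int\Delta(y_1,y_2,y_3)\prod_{i=1}^3Q^{2n}(x_i,dy_i).
$$

Two of the three measures contain a common part $\nu/5$, where $\nu$ is a probability measure. The term in which both use this part has weight $1/25$ and vanishes by antisymmetry. The right side is therefore at most $\frac{24}{25}\sup|\Delta|$ in modulus. Taking the supremum on the left gives $|\lambda|^{4n}\le24/25$, so $|\lambda|\le e^{-c\eta_r}$.

By (18), the nonreal eigenvalues contribute at most $C\exp(R-c(t-2)\eta_r)$ in modulus. Since $\gamma<\sqrt2$, the product $t\eta_r$ exceeds a positive power of $t$, whereas $R$ is a power of $\log t$. ■

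We can now determine the rate of the exact model.

**Theorem 13** *Consider the exact model under (B1) and (B2).*

1. *We have $\exp(-C(\log t)^{1+D/2})\le d_{\rm avg}(t)\le\exp(-c(\log t)^{1+D/2})$.*
2. *If $m_0$ is bounded and the policy has asymptotic gain $L$, then, with $c_D$ and $\kappa_*$ from (1),*

$$
\lim_{t\to\infty}\frac{\log d_{\rm avg}(t)}{(\log t)^{1+D/2}}
=\lim_{\substack{t\to\infty\\ t\text{ even}}}\frac{\log d_{\rm pred}(t)}{(\log t)^{1+D/2}}
=-\frac{c_D}{\kappa_*}.
$$

**Proof** The upper bounds follow from Theorem 8 and the correlation bounds obtained from (13). For part 2, let $\kappa\downarrow\kappa_*$.

Take $q,\varepsilon,r$ as in Lemma 11 and write $W=W_{r,\varepsilon}$. Both points $\pm r\mathbf e_1$ lie in $\mathcal X_t$, since $|m(\pm r\mathbf e_1)|\le Cr$. Lemma 11 and the triangle inequality give $d_{\rm avg}(t)\ge\mathbb P(W)/4$, so Lemma 10 proves part 1. Under the assumptions of part 2, it gives

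$$
\mathbb P(W)\ge\exp\big(-(q^{-3(D+2)}c_D/\kappa_*+o(1))\,\ell^{1+D/2}\big). \tag{19}
$$

Letting $q\uparrow1$ proves the limit for $d_{\rm avg}$.

For $d_{\rm pred}$, let $t$ be even. Put $r'=\gamma\sqrt\ell$ and $W'=\{J_{r'}>3A_D(r')^{D+2}\}$. If $\gamma<\sqrt2$ and $\kappa>\kappa_*$ are close enough to these limits, Lemma 4 gives

$$
\mathbb P(W')\le\exp\big(-1.4\,(c_D/\kappa_*)\,\ell^{1+D/2}\big).
$$

Since $m$ is bounded, Lemma 7 shows that outside $W'$ there are no three pairwise separated points at radius $r'$. Lemmas 11 and 12, together with $\Theta_t\ge0$, imply

$$
\Theta_t-1\ge\tfrac12\mathbf 1_W-\mathbf 1_{W'}-\exp(-t^c).
$$

If $q^{-3(D+2)}<1.3$, then (19) yields $\mathbb E\Theta_t-1\ge\mathbb P(W)/4$.

On the other hand, with $\bar p_t=\mathbb Ep_t$,

$$
\mathbb E\Theta_t-1=\int\big(\bar p_t(x,x)-\bar p_t(0,x)\big)\,dx.
$$

For $|x|>2R$, both densities are at most $e^{-(|x|-R)^2/2}$, so this part of the integral is negligible. For the rest, recall that $\mathcal X_t=\mathbb R^D$. By Lemma 3, the distance between $\mathbb EQ^t(x,\cdot)$ and $\mathbb EQ^t(0,\cdot)$ is at most $2d_{\rm pred}(t)$ plus a negligible term. Both are Gaussian mixtures, so (9) gives

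$$
\tfrac14\mathbb P(W)\le CR^Dd_{\rm pred}(t)^{1-\delta}+\text{negligible}.
$$

Insert (19) and take logarithms. Since $\log R=o(\ell)$, letting $t\to\infty$ and then $\delta\downarrow0$, $q\uparrow1$ completes the proof. ■

The last step uses only starting states in $B_{2R}$. Under the assumptions of part 2, the predicted distribution therefore admits no bound of the form $C(1+|x|^2)\rho^t$ with $\rho<1$, although almost every sampled system is geometrically ergodic.

## 5. Evaluation for Standard Controllers

We now compute the constant for common policies, all of which satisfy Definition 9.

**Linear feedback.** The policy $\boldsymbol\pi(x)=Lx+b$, which includes PD control, has asymptotic gain $L$.

**Saturated feedback.** Suppose that each component of an affine policy is clipped to a bounded interval. Far from finitely many hyperplanes, the policy is locally constant. Its asymptotic gain is zero.

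**Radial basis functions.** A Lipschitz policy with a limit at infinity has asymptotic gain zero. This includes finite sums of Gaussian basis functions followed by any Lipschitz squashing function.

Let $k_j$ be squared exponential, with signal variance $\sigma_{f,j}^2$ and squared lengthscale matrices $\Lambda_{x,j}$ and $\Lambda_{u,j}$ for states and controls. In the original coordinates, the $j$th integral in (1) acquires the factor $(\sigma_j^2\prod_i\sigma_i)^{-1}$. Evaluating the Gaussian integral gives

$$
\frac{c_D}{\kappa_*}=\frac{2\,\sigma_1\cdots\sigma_D}{\Gamma(2+D/2)}\;\min_j\frac{\sigma_j^2}{\sigma_{f,j}^2}\sqrt{\det\big(\Lambda_{x,j}^{-1}+L^\top\Lambda_{u,j}^{-1}L\big)}.
$$

For example, take a two-dimensional system with zero prior mean and saturated PD control. If both outputs have noise variance $\sigma_n^2$, signal variance $\sigma_f^2$ and state lengthscales $l_1,l_2$, then

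$$
d_{\rm avg}(t)=\exp\Big(-(1+o(1))\frac{\sigma_n^4}{\sigma_f^2\,l_1l_2}(\log t)^2\Big).
$$

The training data enter this constant only through the hyperparameters. The resampled model built from the same posterior converges exponentially, uniformly in the starting state, by (A2), (7) and (8).

## 6. Conclusion

Persistent model error preserves convergence of GP predictions but changes its speed. We close with a summary and the limits of the analysis.

### 6.1 Summary of Contributions

Theorem 8 extends the ergodic theorem of Vinogradska et al. (2017) to systems with a persistent Gaussian model error, allowing nonstationary covariances and unbounded contractive means. Theorem 13 shows that the order $(\log t)^{1+D/2}$ in the exponent is optimal for the exact posterior. For bounded prior means and standard controllers, it also gives the leading constant, which is attained by an explicit double well.

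### 6.2 Discussion and Next Steps

The lower bounds concern the worst starting state, and the one for $d_{\rm pred}$ is proved only at even times. At odd times, eigenvalues near $-1$ enter the trace with the opposite sign, and we have not excluded cancellation. All upper bounds hold at both even and odd times.

The rates are asymptotic. The double-well construction needs $\sigma_n\sqrt{2\log t}$ to be large compared with the lengthscales and the extent of the data, which takes very long when the noise is small. Data-dependent bounds for shorter horizons would complement our results. Noise-free dynamics and GP models of state differences, whose prior mean is the identity, fall outside (A2) and (A1), respectively, and need a different analysis.
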